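# ORACLE EFFICIENCY OF OVERFITTED ARFIMA MODELS

Claude

*Autonomous unpublished manuscript*

An autoregressive fractionally integrated moving average (ARFIMA) model whose AR and MA orders are both too large is not identified, so order selection is regarded as a prerequisite for efficient estimation. This paper studies such a model when the conditional sum of squares is minimized over the whole stationarity and invertibility region. If the two orders are too large by the same amount, the superfluous roots move to the unit circle and cancel there. The estimates of the memory parameter and of the remaining coefficients then differ by $o_p(n^{-1/2})$ from those computed with the true orders known. No penalty is used, the memory parameter may range over the real line, and the errors may be conditionally heteroscedastic. For independent errors, the estimates are asymptotically normal and the likelihood ratio statistic for the memory parameter is asymptotically $\chi^2_1$. For arbitrary overfitted orders, a single fit determines the true orders consistently.

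## 1. Introduction

The orders of an ARFIMA model are seldom of interest in themselves. They are selected so that the memory parameter and the impulse responses can be estimated efficiently and given valid confidence intervals. Overfitting one of the two polynomials inflates the asymptotic variance. Overfitting both is considered worse, because a common factor can then be inserted at will, and analysts have been warned against it since Box and Jenkins (1970).

The available theory supports this warning. Asymptotic normality of the conditional-sum-of-squares (CSS) estimate for an arbitrary real memory parameter is due to Hualde and Robinson (2011), who use a compact parameter set and exclude overfitting on both sides. For overfitted ARMA models with roots bounded away from the unit circle, Veres (1987) and Dacunha-Castelle and Gassiat (1999) found non-standard limits for the likelihood ratio, and Andrews and Cheng (2012) found non-normal limits for the ARMA(1,1) estimates. Building on Hannan (1980), Huang, Chan, Chen and Ing (2022) showed that, on a compact set, the overfitted ARFIMA estimate lies within $O_p(n^{-1/2})$ of the set of true parameters. They deduced the consistency of BIC. Growing candidate orders have since been treated by Cai (2026) and, for non-identified regressions, by Mendes (2026).

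The closest antecedent of the present work is Hannan (1982). For an ARMA(1,1) model fitted to white noise, he found that the likelihood ratio grows without bound as the common root is allowed to approach $\pm1$. This has been read as a pathology, to be prevented by a compactness restriction. We show that it restores efficiency.

Let $B$ be the backshift operator and suppose that
$$A_0(B)(1-B)^{d_0}y_t=M_0(B)\varepsilon_t,\quad t\ge1,\qquad y_t=\varepsilon_t=0,\quad t\le 0. \tag{1.1}$$
Here $d_0\in\mathbb R$, the real polynomials $A_0(z)=1-\sum_j\alpha_{0,j}z^j$ and $M_0(z)=1-\sum_j\beta_{0,j}z^j$ have exact degrees $p_0$ and $q_0$, and
$$A_0\text{ and }M_0\text{ are coprime and have no zeros in }|z|\le1. \tag{1.2}$$
The errors are martingale differences such that, for some $\sigma^2>0$, $C<\infty$ and all finite real sequences $(c_t)_{t\ge1}$,
$$E\Big\{\sum_t c_t(\varepsilon_t^2-\sigma^2)\Big\}^2\le C\sum_t c_t^2. \tag{1.3}$$
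This implies $\sup_tE\varepsilon_t^4<\infty$. It holds for independent errors with a common variance and bounded fourth moments. By Minkowski's inequality, it also holds under conditions (3.1), (3.2) and (3.6) of Huang et al. (2022), which cover GARCH and GJR-GARCH errors with finite fourth moments.

Let $\mathcal P_j$ be the set of real polynomials $\prod_{i=1}^j(1-a_iz)$ with all $|a_i|\le1$. We call the $a_i$ the *roots*, and allow them to be zero. For $\eta=(A,M,d)\in\mathcal P_p\times\mathcal P_q\times D$, put
$$S_n(\eta)=\sum_{t=1}^n\{A(B)M(B)^{-1}(1-B)^dy_t\}^2 .$$
Unless stated otherwise, $D$ is a closed interval, possibly $\mathbb R$, with $d_0$ in its interior. A CSS estimate is any $\hat\eta_{pq}=(\hat A,\hat M,\hat d_{pq})$ with
$$S_n(\hat\eta_{pq})\le\inf_{\mathcal P_p\times\mathcal P_q\times D}S_n+o_p(1).$$
This definition includes approximate minimizers over the open stationarity and invertibility region. Our principal aim is to prove that, for every fixed $m$,
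$$\sqrt n\,(\hat d_{p_0+m,\,q_0+m}-\hat d_{p_0q_0})\to0\quad\text{in probability}. \tag{1.4}$$

Even consistency is not evident here. If $m\ge1$, the points $(A_0,(1-z)M_0,d_0+1)$ and $((1-z)A_0,M_0,d_0-1)$ reproduce the errors exactly, so $d$ itself is not identified. The criterion must also be controlled when multiple roots lie on the unit circle, using only four moments. We do this by writing every rational filter as a mixture of first-order filters.

Section 2 treats orders that are too large by the same amount, and Section 3 treats arbitrary overfitted orders. Section 4 concludes. The theorems are proved in Section 5 and the supporting lemmas in Appendix A.

## 2. The Case of Balanced Overfitting

Factor the fitted polynomials as $\hat A=\tilde AU$ and $\hat M=\tilde MV$, where $U$ and $V$ collect the roots of modulus greater than $1-1/\log n$. Let $u$ and $v$ be their degrees. Define $\tilde\eta$ as the vector formed by the $p-u$ AR coefficients of $\tilde A$, the $q-v$ MA coefficients of $\tilde M$, and the number $\hat d_{pq}+u-v$. When $u=v$, the last entry is simply $\hat d_{pq}$.

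For orders $p'\ge p_0$ and $q'\ge q_0$ with at least one equality, let $\eta_0$ be the true coefficient vector, padded with zeros and followed by $d_0$. Put
$$\psi(z)=\sum_{j\ge1}\psi_jz^j=\Big(\frac{-z}{A_0},\dots,\frac{-z^{p'}}{A_0},\frac z{M_0},\dots,\frac{z^{q'}}{M_0},\log(1-z)\Big)^T,$$
$$\Sigma=\sum_{j\ge1}\psi_j\psi_j^T,\qquad Z_n=\frac1{\sigma^2\sqrt n}\sum_{t=1}^n\varepsilon_t\,\psi(B)\varepsilon_t .$$
The matrix $\Sigma$ is nonsingular, and $\Sigma^{dd}$ denotes the last diagonal entry of its inverse. In this section $(p',q')=(p_0,q_0)$.

The mechanism behind (1.4) is as follows. A nearly cancelling pair of roots lowers $S_n$ by roughly the square of a standardized score that depends on its location. Near the unit circle, the number of nearly uncorrelated scores grows with $n$. A superfluous pair that stayed inside the disc could therefore be removed and used more profitably near the circle. There its score is asymptotically orthogonal to $Z_n$, so it no longer disturbs the other estimates.

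Nearly orthogonal scores were used by Hartigan (1985) and Fukumizu (2003) to prove that likelihood ratios diverge. Here they locate the minimizer itself.

**Theorem 2.1.** *Assume (1.1)–(1.3), and let $p=p_0+m$ and $q=q_0+m$ with $m\ge0$.*

*(i) $P(u=v=m)\to1$. For every $c>0$, the roots of $U$ and $V$ are within $o_p\{(\log n)^{-c}\}$ of the unit circle. The coefficients of $U-V$ are $o_p(n^{-1/2})$.*

*(ii) $\sqrt n(\tilde\eta-\eta_0)=-\Sigma^{-1}Z_n+o_p(1)$. Consequently $\tilde\eta-\hat\eta_{p_0q_0}=o_p(n^{-1/2})$, and (1.4) holds.*

*(iii) With both infima taken in the model of orders $(p,q)$,*
$$n\log\frac{\inf_{d=d_0}S_n}{\inf S_n}=\frac{n(\hat d_{pq}-d_0)^2}{\Sigma^{dd}}+o_p(1).$$

*If the errors are independent, then $\sqrt n(\tilde\eta-\eta_0)\Rightarrow N(0,\Sigma^{-1})$ and the statistic in (iii) converges in law to $\chi^2_1$.*

**Remark 2.1.** For Gaussian errors, $\Sigma$ is the Fisher information of the model with known orders, so the overfitted estimate attains the efficiency bound of that model. The factorization is needed only to describe the coefficients. By (i), the memory parameter and any fixed impulse response can be computed directly from the overfitted model. For $m=0$, the theorem removes the compactness restrictions of Hualde and Robinson (2011) in the ARFIMA case, both on $d$ and on the ARMA coefficients.

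The customary restriction on the roots destroys (1.4), however mild the restriction is.

**Proposition 2.1.** *Assume (1.1) and (1.3) with $p_0=q_0=0$ and independent errors. Fix $0<c_0<1$, and let $\check d$ be the CSS estimate of $d_0$ in the model of orders $(1,1)$ subject to $|\alpha_1|,|\beta_1|\le c_0$. Then $\sqrt n\,|\check d-\hat d_{00}|$ is bounded away from zero in probability.*

## 3. The Case of Unbalanced Overfitting

When $p-p_0\ne q-q_0$, some superfluous roots have no partner. Such a root may settle near 1 and be offset by an integer change in $d$. The term $u-v$ in $\tilde\eta$ corrects for this.

**Theorem 3.1.** *Assume (1.1)–(1.3). Let $p\ge p_0$, $q\ge q_0$ and $m=\min(p-p_0,q-q_0)$.*

*(a) With probability tending to one, $p-u\ge p_0$ and $q-v\ge q_0$, with at least one equality. Moreover, $\tilde\eta-\eta_0=O_p(n^{-1/2})$.*

*(b) If $D\subset(d_0-1,d_0+1)$, all conclusions of Theorem 2.1 hold with $(p',q')=(p-m,q-m)$ and with $\hat\eta_{p-m,q-m}$ in place of $\hat\eta_{p_0q_0}$. If $d_0$ is known and $D=\{d_0\}$, then (i) and (ii) hold in the same sense, with the last coordinate of $\tilde\eta$, $\eta_0$ and $\psi$ deleted.*

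In the setting of (b), only the difference between the two excess orders affects the limit law. In particular, for an ARMA process, the impulse responses from every ARMA$(k,k)$ fit with $k\ge\max(p_0,q_0)$ are asymptotically equivalent to those from the smallest such fit.

Huang et al. (2022, Section 3) point out that the orders cannot be selected by thresholding the estimates in the largest model, because those estimates have no limit. Part (a) makes thresholding possible on the full parameter space.

**Algorithm 1: order selection from one fit**

1. Fit one model with $p\ge p_0$ and $q\ge q_0$.
2. Delete the roots of modulus greater than $1-1/\log n$, obtaining $\tilde A$ and $\tilde M$.
3. Let $\tilde p$ and $\tilde q$ be the largest lags at which the coefficients of $\tilde A$ and $\tilde M$, respectively, exceed $n^{-1/4}$ in modulus.

The following is immediate from Theorem 3.1(a).

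**Corollary 3.1.** *Under (1.1)–(1.3), $P\{(\tilde p,\tilde q)=(p_0,q_0)\}\to1$.*

## 4. Concluding Remarks

On the full parameter space, the CSS estimate resolves the non-identifiability caused by common factors without a penalty. Under balanced overfitting it is equivalent to the estimate that knows the orders.

The results concern fixed orders, a fixed true process and the global minimizer. As with consistent model selection (Leeb and Pötscher (2005)), uniformity over nearly non-minimal processes should not be expected. The proof moves a single real pair by means of a gain of order $\log\log n$, so convergence may be slow when $m$ is odd. Finally, the factor $U/V$ is negligible at each fixed lag, but its effect accumulates over long lags, and no efficiency claim is made for prediction from the untrimmed model.

## 5. Proofs

The letters $c$ and $C$ denote positive constants, also in exponents, that may change between occurrences and do not depend on $n$ or on the fitted parameter. We take $n$ large, and $o(1)$ terms are uniform.

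### 5.1. Notation and auxiliary lemmas

Put $\ell=\log n$, $\lambda=\log\ell$, $\rho=1-1/n$ and $\Lambda=\log(1-z)$. For vectors of length $n$, write $\langle x,y\rangle=\sum x_ty_t$, without conjugation, and let $|x|$ be the Euclidean norm. For a power series $f=\sum f_jz^j$, abbreviate $f(B)x$ to $fx$. We use
$$|fx|\le|x|\sup_{|z|<1}|f(z)|,\qquad \sup_{|z|\le1}\Big|\frac{1-z}{1-\varrho z}\Big|=\frac2{1+\varrho}\quad(0\le\varrho<1). \tag{5.1}$$
Let $Q(\phi)=2\langle\varepsilon,\phi\varepsilon\rangle+|\phi\varepsilon|^2$ and $\Delta(g)=Q(g-1)$. Then
$$S_n(\eta)-|\varepsilon|^2=\Delta(g_\eta),\qquad g_\eta=(1-z)^{d-d_0}\frac{AM_0}{MA_0}.$$

Define $(f,g)=\sum\rho^{2j}f_jg_j$ and $\|f\|^2=\sum\rho^{2j}|f_j|^2$. For $|w|,|w'|<1/\rho$, set
$$s(w)=1-\rho|w|,\qquad e_w(z)=\frac{s(w)^{1/2}z}{1-wz},\qquad \kappa(w,w')=\frac{\{s(w)s(w')\}^{1/2}}{|1-\rho^2w\bar w'|},$$
and let $\mathbb D(w)=\{w':\rho|w'-w|\le s(w)/2\}$. Note that
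$$|1-\rho^2w\bar w'|\ge\max\{s(w),s(w'),\rho|w-w'|\}. \tag{5.2}$$
It follows that moving $w$ within $\mathbb D(w)$ increases $\kappa(w,w')$ by a factor of at most 3.

For a subset $\Omega$ of the closed unit disc, let $\mathcal R(\Omega)$ consist of the functions $h=N/N_2$ such that, for some $j\le r$, $N_2\in\mathcal P_j$ has its roots in $\Omega$ and $N$ is a real polynomial of degree at most $j$ with $N(0)=0$. We call the roots of $N_2$ the *poles* of $h$. Let $s_h$ be the minimum of $s$ over these poles, and let $\kappa(h,f)$ be the maximum of $\kappa$ over the poles of $h$ and of $f$.

Let $\mathcal G_j$ be the set of ratios of two members of $\mathcal P_j$, and $\mathcal G=\bigcup_{j\le r}\mathcal G_j$. The poles of $R\in\mathcal G$ are those of $R-1$. Every statement below holds for each fixed $r$.

Put $I=2(p+q)+1$ and
$$K_i=\exp\{\lambda^{1+i/(2I+2)}\}\quad(1\le i\le I+1),\qquad K_*=K_{I+1}=\exp(\lambda^{3/2}).$$
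The symbols $K,K'$ stand for any consecutive pair $K_i,K_{i+1}$. For every $C$,
$$\ell^C=o(K),\qquad K^C=o(K'),\qquad K_*=n^{o(1)}. \tag{5.3}$$
Fix $\rho_0\in(0,1)$ exceeding the moduli of the roots of $A_0M_0$, and define
$$\Omega_0=\{|w|\le1\},\qquad\Omega_1=\{|w|\le1-1/K_*\},$$
$$\Omega_2=\{w\in\Omega_0:n|1-w|\le2K_*\},\qquad\Omega_3=\{|w|\le\rho_0\}\cup\{\mathbb R\cap(\Omega_1\cup\Omega_2)\}.$$
Write $\mathcal R=\mathcal R(\Omega_0)$.

**Lemma 5.1.** *Every $h\in\mathcal R$ equals $\int e_w\,\mu(dw)$ for a complex measure $\mu$ of total variation at most $C\|h\|$, carried by the discs $\mathbb D(b)$ around the poles $b$ of $h$.*

The remaining lemmas hold simultaneously for all the functions concerned, on an event whose probability tends to one.

**Lemma 5.2.** *Let $(\Omega,H)$ be any of $(\Omega_0,\ell^2)$, $(\Omega_1,\lambda^3)$, $(\Omega_2,\lambda^3)$ and $(\Omega_3,\lambda^{2/5})$. For $h,f\in\mathcal R(\Omega)$,*
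$$|\langle\varepsilon,h\varepsilon\rangle|+|h\varepsilon|\le CH\sqrt n\,\|h\|, \tag{5.4}$$
$$|\langle h\varepsilon,f\varepsilon\rangle-n\sigma^2(h,f)|\le CH^2(n/s_f)^{1/2}\|h\|\|f\|, \tag{5.5}$$
$$|\langle h\varepsilon,f\varepsilon\rangle|\le CH^2n\,\kappa(h,f)\|h\|\|f\|. \tag{5.6}$$
*For $h\in\mathcal R\cup\{\Lambda\}$,*
$$|\langle\varepsilon,\Lambda\varepsilon\rangle|\le\lambda^{2/5}\sqrt n,\qquad|\langle h\varepsilon,\Lambda\varepsilon\rangle-n\sigma^2(h,\Lambda)|\le\ell^C\sqrt n\,\|h\|. \tag{5.7}$$
*For $h\in\mathcal R$ and $|\tau|\le1/\ell$,*
$$|\Delta\{(1-z)^\tau(1+h)\}-Q(h+\tau\Lambda)|\le\ell^C|\tau|\{1+n(\|h\|+|\tau|)^2\}. \tag{5.8}$$

**Lemma 5.3.** *If $\eta\in\mathcal P_p\times\mathcal P_q\times\mathbb R$ and $\Delta(g_\eta)\le1$, then $d-d_0=J+\tau$ for an integer $J$ with $|J|\le C$, and*
$$|\tau|+\|R-1\|\le\ell^C/\sqrt n,\qquad\text{where }R=(1-z)^JAM_0/(MA_0).$$

**Lemma 5.4.** *Let $R_1=1+h_1$ and $R_2=1+h_2$ belong to $\mathcal G$, with*
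$$\sqrt n(\|h_1\|+\|h_2\|+|\tau|)\le K^C,\qquad\sqrt n\|h_1h_2\|+\kappa(h_1,h_2)\le K'^{-c}.$$
*If $\tau\neq0$, assume also that $s(b)\le2/K'$ for all poles $b$ of $h_2$. Then*
$$\Delta\{(1-z)^\tau R_1R_2\}=Q(h_1+\tau\Lambda)+\Delta(R_2)+o(1).$$

The last two lemmas compare the cost of removing superfluous roots with the gain from placing them elsewhere.

**Lemma 5.5.** *Let $R\in\mathcal G$ and $|\tau|\le1/\ell$.*

*(a) If the poles of $R$ lie in $\Omega_1$, then $Q(R-1+\tau\Lambda)\ge-\lambda^C$. If they lie in $\Omega_1\cap\Omega_3$, the lower bound improves to $-C\lambda^{4/5}$.*

*(b) If the poles of $R$ lie within $K_*/n$ of 1, then $\Delta(R)\ge-\lambda^C$. If in addition $R=(1-az)/(1-bz)$ with $a=1$ or $b=1$, the lower bound improves to $-C\lambda^{4/5}$.*

**Lemma 5.6.** *For $j\in\{1,2\}$ and every $R\in\mathcal G$ with $\sqrt n\|R-1\|\le K^C$, there is $R^{(j)}\in\mathcal G_j$ such that*
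$$\Delta(RR^{(j)})\le\Delta(R)-\gamma_j,\qquad\text{where }\gamma_1=c\lambda,\quad\gamma_2=c\ell^{1/4}.$$

### 5.2. Proofs of Theorems 2.1 and 3.1

Work on the event where the lemmas hold and $S_n(\hat\eta_{pq})\le\inf S_n+1$. Drop the hats and write $g=g_\eta$. The case $D=\{d_0\}$ is included throughout. Lemma 5.3 provides $J$, $\tau$ and $R$. Since $D$ is closed, $J$ is bounded and $\tau\to0$, we have $d_0+J\in D$.

*Step 1: separation of the roots.* Each root $a$ of $AM$ determines two numbers, $(1-|a|)^{-1}$ and $n|1-a|$. One of the $I$ intervals $[K_i,K_{i+1})$ contains none of these numbers; denote it by $[K,K')$. Call a root *inner* if $1-|a|>1/K$, and *outer* otherwise. Outer roots satisfy $1-|a|\le1/K'$.

Write $A=\tilde AU$ and $M=\tilde MV$, where $U$ and $V$ contain the $u$ and $v$ outer roots. Step 2 will show that this is the factorization of Section 2.

Regard $N_1=(1-z)^{J_+}AM_0$ and $N_2=(1-z)^{J_-}MA_0$ as members of a common $\mathcal P_j$, and put $N_k^*(w)=w^jN_k(1/w)$. The coefficients of $N_1-N_2=N_2(R-1)$ are at most $\ell^C/\sqrt n$. On the circle $|w|=1-1/(2K)$, we have $|N_k^*|\ge(4K)^{-j}$. By Rouché's theorem, $N_1$ and $N_2$ have equally many inner roots, so $J=v-u$.

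Integrate powers of $w$ against the logarithmic derivatives of $N_1^*$ and $N_2^*$ over this circle. The first $j$ power sums of their inner roots then differ by at most $K^C/\sqrt n$. By Newton's identities,
$$\text{the coefficients of }\tilde AM_0-\tilde MA_0\text{ are at most }K^C/\sqrt n. \tag{5.9}$$

Put $R_{\rm in}=\tilde AM_0/(\tilde MA_0)$ and $R_{\rm out}=(1-z)^JU/V$. By (5.9), $|R_{\rm in}-1|\le K^C/\sqrt n$ on the closed unit disc. Since $R_{\rm out}-1=(R-R_{\rm in})/R_{\rm in}$, also $\|R_{\rm out}-1\|\le K^C/\sqrt n$. By (5.2), $\kappa\le(2K/K')^{1/2}$ between inner and outer roots. Lemma 5.4 gives
$$\Delta(g)=Q(\phi)+\Delta(R_{\rm out})+o(1),\qquad\phi=R_{\rm in}-1+\tau\Lambda. \tag{5.10}$$

*Step 2: no superfluous pair is inner.* Let $k=\min(p-p_0-u,\,q-q_0-v)$. By (5.9) and (1.2), any limit of $(\tilde A,\tilde M)$ along a sequence with fixed $u,v$ has the form $(A_0W,M_0W)$ with $\deg W\le k$. By compactness and continuity of roots, for large $n$ we have $k\ge0$, and each of $\tilde A,\tilde M$ has at most $k$ roots of modulus greater than $\rho_0$.

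If $k=1$, such a root is real, since otherwise its conjugate would be a second one. Lemma 5.5(a) therefore yields
$$Q(\phi)\ge-C\lambda^{4/5}\quad\text{if }k\le1,\qquad Q(\phi)\ge-\lambda^C\quad\text{if }k\ge2. \tag{5.11}$$

Suppose that $k\ge1$, and put $j=\min(k,2)$. By (5.10) and (5.11), $\Delta(g)\ge\Delta(R_{\rm out})-o(\gamma_j)$. Apply Lemma 5.6 to $R_{\rm out}$, and write $R^{(j)}=U'/V'$ with $U',V'\in\mathcal P_j$. The point
$$(A_0UU',\,M_0VV',\,d_0+J)$$
belongs to the parameter space, and its value of $\Delta$ is at most $\Delta(R_{\rm out})-\gamma_j$. This contradicts the near-minimality of $\eta$.

Hence $k=0$, and all inner roots have modulus at most $\rho_0$. The factorization is thus that of Section 2. By (5.3), the outer roots approach the circle faster than any power of $1/\ell$.

*Step 3: $J=0$ in Theorem 2.1 and Theorem 3.1(b).* In the latter case this follows from $d_0+J\in D$. In the balanced case, Step 2 gives $\max(u,v)=m$, so $R_{\rm out}\in\mathcal G_m$. Suppose that $J\ne0$.

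Write $R_{\rm out}=R_1R_2$. Here $R_1$ contains the numerator and denominator roots with $n|1-a|<K$, including those of $(1-z)^J$, and $R_2$ contains those with $n|1-a|\ge K'$. Put $x=\sqrt{K'}/n$. Considering each factor separately gives, for $|z|\le1$,
$$R_1(z)=(1-z)^{j_0}\{1+O(KK'^{-1/2})\}\quad\text{if }|1-z|\ge x,$$
$$R_2(z)=R_2(1)\{1+O(K'^{-1/2})\}\quad\text{if }|1-z|\le2x,$$
where $j_0$ is the excess of numerator roots in $R_1$.

At $z=1-x$ and $z=1-2x$, the Cauchy–Schwarz inequality gives
$$|R_{\rm out}(z)-1|\le C\|R_{\rm out}-1\|x^{-1/2}\le K^CK'^{-1/4}.$$
The ratio of these two values of $R_{\rm out}$ is $2^{j_0}\{1+o(1)\}$, so $j_0=0$. Thus $R_1\in\mathcal G_j$ and $R_2\in\mathcal G_{m-j}$ for some $j\ge|J|\ge1$. Write $h_i=R_i-1$. The same estimates show that, in the disc, $|h_1|\le K^CK'^{-1/4}$ where $|1-z|\ge x$, and $|h_2|\le K^CK'^{-1/4}$ where $|1-z|\le x$.

Each factor of $R_1$ has the form $1+(b-a)z/(1-bz)$ with $|b-a|\le2K/n$. On $|z|=\rho$, this factor and its reciprocal are bounded by $1+2K$, and its distance from 1 in $\|\cdot\|$ is at most $2K/\sqrt n$. Since $h_2=(R_{\rm out}-R_1)/R_1$, we obtain
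$$\sqrt n(\|h_1\|+\|h_2\|)\le K^C,\qquad\sqrt n\|h_1h_2\|\le K^CK'^{-1/4}.$$
For poles $b$ of $R_1$ and $b'$ of $R_2$, (5.2) gives $\kappa(b,b')^2\le s(b)/(\rho|b-b'|)\le CK/K'$. By Lemma 5.4,
$$\Delta(R_{\rm out})=\Delta(R_1)+\Delta(R_2)+o(1).$$

If $j=1$, one of the two roots of $R_1$ equals 1. With $j'=\min(j,2)$, (5.10), (5.11) and Lemma 5.5(b) now give $\Delta(g)\ge\Delta(R_2)-o(\gamma_{j'})$. But the filter $R_2R^{(j')}$ supplied by Lemma 5.6 lies in $\mathcal G_m$, so it is attained in the model with $d=d_0$. Its value is at most $\Delta(R_2)-\gamma_{j'}$, a contradiction.

Thus $J=0$ and $u=v=m$. By Lemma 5.1, the first $m$ coefficients of $R_{\rm out}-1$ are at most $K^CK'^{-1/2}/\sqrt n$. As $U-V=V(R_{\rm out}-1)$, assertion (i) follows.

*Step 4: the identified part.* Return to general $J$, and let $(p',q')=(p-u,q-v)$. Since $k=0$, (1.2) shows that
$$\tilde AM_0-\tilde MA_0=(\tilde A-A_0)M_0-(\tilde M-M_0)A_0$$
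is an injective linear function of the coefficient errors. As $\Lambda$ is not rational, this also shows that $\Sigma$ is nonsingular.

The last entry of $\tilde\eta$ is $d_0+\tau$. By (5.9), the vector $\theta=\sqrt n(\tilde\eta-\eta_0)$ satisfies $|\theta|\le K^C$. The remainder $\phi-\theta^T\psi/\sqrt n$ belongs to $\mathcal R$ and has norm at most $K^C/n$. The matrix of inner products $(\cdot,\cdot)$ of the entries of $\psi$ is $\Sigma+O(\ell/n)$. Hence (5.4), (5.5), (5.7) and (5.10) give
$$\Delta(g)=\Delta(R_{\rm out})+\sigma^2(2\theta^TZ_n+\theta^T\Sigma\theta)+o(1). \tag{5.12}$$

The same derivation applies if $U,V,J$ are held fixed and $\theta$ is replaced by any vector of length at most $K^C$. Also $Z_n=O_p(1)$ for each of the finitely many pairs $(p',q')$. Comparison with $\theta=0$ shows that $\theta=O_p(1)$, which proves Theorem 3.1(a).

If $J=0$, the choice $\theta^*=-\Sigma^{-1}Z_n$ is admissible with probability tending to one. Comparison with it gives $(\theta-\theta^*)^T\Sigma(\theta-\theta^*)=o_p(1)$. Applying this result to the orders $(p-m,q-m)$ as well proves (ii). For $D=\{d_0\}$, omit the last coordinate throughout.

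For (iii), apply (5.12) to the minimizers for $D$ and for $\{d_0\}$. Both have $J=0$ and $u=v=m$, so the outer factor of either can be used in the other problem. Their values of $\Delta(R_{\rm out})$ therefore differ by $o_p(1)$. The two minima of the quadratic term differ by $\sigma^2(\theta_d^*)^2/\Sigma^{dd}$, where $\theta_d^*$ is the last entry of $\theta^*$. Lemmas 5.2 and 5.3 give $n^{-1}\inf S_n\to\sigma^2$, and (iii) follows.

Finally, let the errors be independent. The conditional covariance of the martingale $Z_n$ tends to $\Sigma$ by (5.5) and (5.7). The fourth moments of its increments sum to $O(1/n)$. The martingale central limit theorem gives $Z_n\Rightarrow N(0,\Sigma)$. ∎

### 5.3. Proof of Proposition 2.1

Lemma 5.3 and the Rouché argument in Step 1 use only $\Delta(g)\le1$. There are no outer roots, so $J=0$. Put
$$k_\beta=\frac z{1-\beta z},\quad\theta=\sqrt n(\beta-\alpha),\quad x=\sqrt n(d-d_0),\quad Z(\phi)=\frac{\langle\varepsilon,\phi\varepsilon\rangle}{\sigma^2\sqrt n}.$$
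By Lemma 5.2, uniformly for $|\theta|,|x|\le\ell^C$ and $|\beta|\le c_0$,
$$\Delta(g)/\sigma^2=2\theta Z(k_\beta)+2xZ(\Lambda)+\|\theta k_\beta+x\Lambda\|^2+o(1).$$
Minimizing in $x$ shows that, at the constrained estimate,
$$\sqrt n(\check d-\hat d_{00})=-\theta\,(k_\beta,\Lambda)/\|\Lambda\|^2+o_p(1).$$
Here $(k_\beta,\Lambda)$ converges uniformly to $\beta^{-1}\log(1-\beta)\le-\log2$.

We have $\sup_\beta|Z(k_\beta)|\le\sum_jc_0^{j-1}|Z(z^j)|=O_p(1)$. The improvement over the model of orders $(0,0)$ is therefore at most $O_p(1)|\theta|+o_p(1)$. It is at least the improvement available with $\beta=0$, which converges in law to $\sigma^2\chi_1^2$. Thus $|\theta|$ is bounded away from zero in probability. ∎

## APPENDIX A: PROOFS OF LEMMAS 5.1–5.6

**Proof of Lemma 5.1.** The representation is an elementary relative of the atomic decompositions of Coifman and Rochberg (1980). Let $b_1,\dots,b_j$ be the poles, and put $x_i=\rho b_i$. Then $\Phi(x)=h(\rho/x)=N^*(x)/\prod(x-x_i)$ for a polynomial $N^*$ of degree less than $j$.

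The function $N^*(x)/\prod(1-\bar x_ix)$ is analytic in the closed unit disc and has modulus $|\Phi|$ on the circle. It is therefore bounded by $\|h\|(1-|x|)^{-1/2}$ inside.

Let $\Gamma$ be the boundary of the union of the discs $|x-x_i|\le(1-|x_i|)/2$. On $\Gamma$,
$$|1-\bar x_ix|\le1-|x_i|^2+|x-x_i|\le5|x-x_i|,$$
so $|\Phi(x)|\le5^r\|h\|(1-|x|)^{-1/2}$. Cauchy's formula gives $\rho^kh_k=(2\pi i)^{-1}\oint_\Gamma\Phi(x)x^{k-1}dx$ for $k\ge1$. With $x=\rho w$, this is the asserted representation for
$$\mu=\frac{\Phi(x)\,dx}{2\pi i\rho(1-|x|)^{1/2}}.$$
The bound follows from $\oint_\Gamma|dx|/(1-|x|)\le2\pi r$. ∎

**Proof of Lemma 5.2.** Write $\|\cdot\|_2$ and $\|\cdot\|_4$ for norms of random variables. Define
$$\xi=\sup_{i,j\ge0}\frac{|\sum_{t\le n}\varepsilon_{t-i}\varepsilon_{t-j}-n\sigma^21_{\{i=j\}}|}{(1+i)(1+j)}.$$
The numerator has second moment at most $Cn$ if $i\ne j$, and at most $Cn(1+i)$ if $i=j$, by (1.3). Summing over $i,j$ gives $E\xi^2\le Cn$, so we may assume $\xi\le\lambda^{2/5}\sqrt n$. For every real filter $F$,
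$$\Big||F\varepsilon|^2-n\sigma^2\sum F_j^2\Big|\le\xi\,[F]^2,\qquad[F]=\sum(1+j)|F_j|. \tag{A.1}$$
The norm $[\cdot]$ is submultiplicative.

*Maximal bounds.* We use the following consequence of Proposition 2.1 and Theorem 4.1 of Pinelis (1994). For martingale differences $\zeta_t$ in a separable space $L^k$, $k\ge2$, and for $x\in\{2,4\}$,
$$\Big\|\,\big\|\textstyle\sum\zeta_t\big\|_{L^k}\Big\|_x\le C\sqrt k\,\Big(\sum\big\|\,\|\zeta_t\|_{L^k}\big\|_x^2\Big)^{1/2}, \tag{A.2}$$
with an absolute constant $C$.

For $t\le n+1$, put $Y_t(w)=\sum_{j=1}^{t-1}w^{j-1}\varepsilon_{t-j}$ and $X_t(w)=s(w)^{1/2}Y_t(w)$. Let $Y(w)$ and $X(w)=e_w\varepsilon$ be the vectors of their first $n$ values, and let $G(w)=\langle\varepsilon,Y(w)\rangle$.

Let $\nu$ be area measure divided by $s^2$. Since $\nu(\mathbb D(w))\asymp1$, the mean value property gives, for every polynomial $F$ and every $k\ge1$,
$$s(w)^{1/2}|F(w)|\le C\|s^{1/2}F\|_{L^k(\mathbb D(w),\nu)}. \tag{A.3}$$

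Put $\Omega^{(1)}=\bigcup_{w\in\Omega}\mathbb D(w)$, and define $\Omega^{(2)}$ and $\Omega^{(3)}$ by iteration. Let $a=3+\nu(\Omega^{(3)})$, and let $a'$ be the number of dyadic intervals $[2^{-i-1},2^{-i}]$ met by $s$ on $\Omega^{(3)}$. For $j\le n$, we have $s|w|^{2j-2}\le Cse^{-2js}$. Hence $\|X_t(w)\|_4\le C$ by Burkholder's inequality, and $\sum_{j\le n}\sup_{\Omega^{(3)}}s|w|^{2j-2}\le Ca'$.

Let $X_t^*=\sup_{\Omega^{(2)}}|X_t|$. Using (A.3) first with $k=4$ and Fubini's theorem, and then with $k=2\log a$ and (A.2), we get
$$\|X_t^*\|_4\le C\min\{a^{1/4},(a'\log a)^{1/2}\}.$$
Apply (A.3) and (A.2) again, with $x=2$ and $k=2\log a$, to $\sum\varepsilon_tX_t(\cdot)$ on $\Omega^{(2)}$. Its increments have norm at most $C|\varepsilon_t|X_t^*$. It follows that
$$\sup_{w\in\Omega^{(1)}}\Big\{\frac{|\langle\varepsilon,X(w)\rangle|+|X(w)|}{\sqrt n}+|X_{n+1}(w)|\Big\}=O_p\big[(\log a)^{1/2}\min\{a^{1/4},(a'\log a)^{1/2}\}\big]. \tag{A.4}$$

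For $\Omega_0$, we have $a\le Cn$ and $a'\le C\ell$. For $\Omega_1$ and $\Omega_2$, we have $a\le CK_*^2$ and $a'\le C\lambda^{3/2}$. For $\Omega_3$, the real points in each dyadic range of $s$ contribute $O(1)$ to $a$, so $a\le C\lambda^{3/2}$. In each case the left side of (A.4) is at most $H$ with probability tending to one. Lemma 5.1 then gives (5.4).

*Inner products.* Multiply the recursions $Y_{t+1}(w)=wY_t(w)+\varepsilon_t$ for $w$ and $w'$, and sum over $t$. This gives
$$(1-ww')\langle Y(w),Y(w')\rangle=|\varepsilon|^2+wG(w)+w'G(w')-Y_{n+1}(w)Y_{n+1}(w'). \tag{A.5}$$
Let $w,w'\in\Omega^{(1)}$, and let $s_-\le s_+$ be the values $s(w),s(w')$ in increasing order. Both are at least $1/(2n)$. Adding $(1-\rho^2)ww'\langle Y(w),Y(w')\rangle$ to (A.5) and using (A.4), we find
$$(1-\rho^2ww')\langle Y(w),Y(w')\rangle=n\sigma^2\rho^2+O\{H^2(n/s_-)^{1/2}\}.$$
Since $(e_w,e_{w'})=\rho^2(s_-s_+)^{1/2}/(1-\rho^2ww')$,
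$$|\langle X(w),X(w')\rangle-n\sigma^2(e_w,e_{w'})|\le CH^2\kappa(w,\bar w')(n/s_-)^{1/2}.$$
The right side is at most $CH^2(n/s_+)^{1/2}$ by (5.2), and also at most $CH^2n\kappa(w,\bar w')$. Integration against the measures of Lemma 5.1 gives (5.5) and (5.6).

The first part of (5.7) follows from $E\langle\varepsilon,\Lambda\varepsilon\rangle^2\le Cn$. The second follows from (5.5) and
$$\Lambda=-\int_0^1s(w)^{-1/2}e_w\,dw,\qquad\|e_w\|\le1,\qquad\int_0^1\frac{dw}{s(w)}\le C\ell. \tag{A.6}$$

*Linearization.* We have $\|zh/(1-wz)\|\le\|h\|/s(w)$. Thus (A.6) and (5.4) give $|\langle\varepsilon,\Lambda h\varepsilon\rangle|\le\ell^C\sqrt n\|h\|$, first for $h\in\mathcal R$ and then for $h=\Lambda$.

Put $x=\|h\|+|\tau|$, $\phi=h+\tau\Lambda$ and $\omega=\{e^{\tau\Lambda}(1+h)-1-\phi\}\varepsilon$. The operator $\Lambda(B)$ has norm at most $1+\ell$. Expanding the exponential gives
$$|\omega|\le\ell^C|\tau|\sqrt n\,x,\qquad|\omega-\tau\Lambda h\varepsilon-\tfrac12\tau^2\Lambda^2\varepsilon|\le\ell^C\tau^2\sqrt n\,x.$$
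Hence $|\langle\varepsilon,\omega\rangle|\le\ell^C|\tau|(\sqrt n\,x+nx^2)$. The difference in (5.8) equals $2\langle\varepsilon+\phi\varepsilon,\omega\rangle+|\omega|^2$, and $|\phi\varepsilon|\le\ell^C\sqrt n\,x$. This proves (5.8). ∎

**Proof of Lemma 5.3.** Write $x=d-d_0$ and $g=g_\eta$.

*(a) $x$ is bounded.* Put $N=AM_0$ and $\omega=(1-z)^xN\varepsilon=MA_0g\varepsilon$. Then $|\omega|\le C\sqrt n$. Let $t_0$ be the first index with $\varepsilon_{t_0}\neq0$; it is finite almost surely by (1.3). For fixed $k$, the entry $\omega_{t_0+k}$ is a polynomial in $x$ of degree $k$ with leading coefficient $\pm\varepsilon_{t_0}/k!$. Its other coefficients are bounded by a random variable free of $n$ and $\eta$. Thus $|x|=O_p(n^{1/(2k)})$ uniformly, and we may assume $|x|^{2r+3}\le n^{1/4}$.

If $x\ge2$, put $F=(1-z)^xN$. If $x\le-2$, put $F=(1-z/2)^xN$. In both cases, (5.1) and the binomial series give
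$$|F\varepsilon|\le C(4/3)^{|x|}\sqrt n,\qquad[F]\le C|x|2^{|x|}.$$
Consider the arc of the unit circle of length $2/|x|$, centered at $-1$ in the first case and at 1 in the second. There the first factor of $F$ has modulus at least $c2^{|x|}$. Removing $r$ subarcs of length $1/(r|x|)$ leaves a set on which $|N|\ge c|x|^{-r}$. So $\sum F_j^2\ge c4^{|x|}|x|^{-2r-1}$. By (A.1),
$$c\,4^{|x|}|x|^{-2r-1}\le n^{-1}|F\varepsilon|^2\le C(16/9)^{|x|},$$
which forces $|x|\le C$.

*(b) A preliminary rate.* We damp the poles, in the spirit of Hannan (1973). Fix a positive integer $k$ with $k+x\ge2$ for all such $x$. Put $\delta=n^{-\gamma}$, $\varrho=1-\delta$ and
$$f=\Big(\frac{1-z}{1-\varrho z}\Big)^k\frac{M(z)}{M(\varrho z)},\qquad F=fg.$$
Then $\sup|f|\le1+C\delta$ and $[F]\le C\delta^{-2(k+q)}$. For a sufficiently small fixed $\gamma>0$, (5.1) and (A.1) imply $\sum F_j^2\le1+C\delta$. Since $F_0=1$ and $f=1+O(\delta)$ on $|z|\le1/2$,
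$$\sup_{|z|\le1/2}|g-1|\le Cn^{-\gamma/2}. \tag{A.7}$$

*(c) Separation of the fractional part.* Let $R=N_1/N_2\in\mathcal G$ and $|\tau|\le1/2$. Put $g=(1-z)^\tau R$ and $\epsilon=\sup_{|z|\le1/2}|g-1|$. We claim that $|\tau|\le C\epsilon$.

On $|z|\le1/4$, we have $|g|\ge c$ and $|g'|\le C\epsilon$. The polynomial $(1-z)N_1N_2g'/g$ therefore has coefficients $O(\epsilon)$. Choose a circle centered at 1, with radius in $[1/4,1/2]$, at distance at least $c$ from the zeros of $N_1N_2$. On it $|N_1N_2|\ge c$, so the rational function $g'/g$ is $O(\epsilon)$. Its residues inside this circle sum to $\tau$ plus an integer, which proves the claim.

Let $h=R-1$ and $\phi=h+\tau\Lambda$. On $|z|\le1/2$, we have $g-1=e^{\tau\Lambda}\phi+O(\tau^2)$. Hence, for $|\tau|\le1/\ell$,
$$|\tau|\le C\sup_{|z|\le1/2}|\phi|,\qquad\|h\|+|\tau|\le C\|\phi\|. \tag{A.8}$$

*(d) A lower bound valid up to the circle.* With the same notation, $|\tau|\le1/\ell$ and $H=\ell^2$, we show that
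$$|\phi\varepsilon|\ge cH^{-4r}\sqrt n\,(\|h\|+|\tau|). \tag{A.9}$$
Put $\delta=C_1H^4/n$, $f=N_2(z)/N_2((1-\delta)z)$ and $\phi'=fh+\tau\Lambda$. Then $s_{fh}\ge\delta$, $\sup|f|\le1+C\delta$ and $\|f-1\|^2\le C\delta$. On $|z|\le1/2$, we have $f=1+O(\delta)$ and $\phi'=f\phi+O(\delta|\tau|)$. Thus (A.8) gives $\|fh\|+|\tau|\le C\|\phi'\|$.

If $C_1$ is large enough, (5.5) and (5.7) now yield $|\phi'\varepsilon|\ge c\sqrt n(\|fh\|+|\tau|)$. On the other hand, (5.1) and (5.4) give
$$|\phi'\varepsilon|\le2|\phi\varepsilon|+|\tau|(1+\ell)|(f-1)\varepsilon|\le2|\phi\varepsilon|+o(\sqrt n)|\tau|.$$
Finally, $|f|\ge(1+n\delta)^{-r}$ on $|z|=\rho$. This proves (A.9).

If $\tau=0$ and the poles of $h$ are within $K_*/n$ of 1, the poles of $fh$ lie in $\Omega_2$. The same proof then gives (A.9) with $H=\lambda^3$.

*(e) Conclusion.* Let $J$ be an integer nearest to $x$, and put $\tau=x-J$. By (A.7) and (c), $|\tau|\le n^{-c}$. Set $T=\sqrt n(\|R-1\|+|\tau|)$. Then (5.4), (5.7), (5.8) and (A.9) give
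$$1\ge\Delta(g)\ge\ell^{-C}T^2-\ell^CT-\ell^Cn^{-c}(1+T^2).$$
Hence $T\le\ell^C$. ∎

**Proof of Lemma 5.4.** By (5.8), the left side is $Q(h_1+\tau\Lambda+h_2+h_1h_2)+o(1)$. By (5.4) and (5.7), deleting $h_1h_2$ changes it by at most $K^CK'^{-c}$.

It remains to bound the cross term $2\langle(h_1+\tau\Lambda)\varepsilon,h_2\varepsilon\rangle$. The part involving $h_1$ is at most $K^CK'^{-c}$ by (5.6). For the other part, $|(e_w,\Lambda)|\le Cs(w)^{1/2}\log\{2/s(w)\}$. If $\tau\ne0$, Lemma 5.1 therefore gives $|(h_2,\Lambda)|\le CK'^{-1/4}\|h_2\|$. Now use (5.7) and (5.3). ∎

**Proof of Lemma 5.5.** (a) Let $\phi=R-1+\tau\Lambda$. By (A.8), (5.5) and (5.7), $|\phi\varepsilon|^2\ge n\sigma^2\|\phi\|^2/2$. Also $|\langle\varepsilon,\phi\varepsilon\rangle|\le CH\sqrt n\|\phi\|$, with $H=\lambda^3$ in the first case and $H=\lambda^{2/5}$ in the second. Thus $Q(\phi)\ge-CH^2$.

(b) The first assertion follows from (5.4) and (A.9) with $H=\lambda^3$.

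If $a=1$, then $b\in\Omega_3$ and $R\varepsilon=\varepsilon-(1-b)Y(b)$. By (A.5),
$$\Delta(R)=\frac{1-b}{1+b}\{|\varepsilon|^2-2G(b)-Y_{n+1}(b)^2\}.$$
Put $T^2=n(1-b)$ and $H=\lambda^{2/5}$. Since $1-b\le s(b)$, (A.4) shows that $\Delta(R)\ge cT^2-CHT-CH^2\ge-CH^2$.

If $b=1$, then $R\varepsilon=\varepsilon+(1-a)Y(1)$, so $\Delta(R)\ge-G(1)^2/|Y(1)|^2$, where $G(1)=O_p(n)$. At the nonrandom point $w=1-\lambda^{1/2}/n$, second moments show that $G(w)$ and $Y_{n+1}(w)^2$ are $o_p(n)$. By (A.5), $|Y(w)|^2\ge cn^2\lambda^{-1/2}$ with probability tending to one. By (5.1), $|Y(w)|\le2|Y(1)|$. Hence $G(1)^2/|Y(1)|^2=O_p(\lambda^{1/2})$. ∎

**Proof of Lemma 5.6.** Put $\delta=\exp(-\sqrt\ell)$. For $1\le k\le L$, define
$$w_k=1-\delta^k,\quad L=\lfloor\ell^{1/4}\rfloor\qquad\text{if }j=1,$$
$$w_k=(1-\delta)e^{i\pi k/(L+1)},\quad L=\lfloor\exp(\ell^{1/4})\rfloor\qquad\text{if }j=2.$$
Let $\mathcal W$ consist of these points and their conjugates. On $\mathcal W$, we have $n^{-o(1)}\le1-|w|\le\delta$. By (5.2), $\kappa(w,w')\le C\sqrt\delta$ for distinct points of $\mathcal W$.

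Let $\chi_k$ be $e_{w_k}+e_{\bar w_k}$ divided by its norm, which is bounded away from zero. Put $T_k=\langle\varepsilon,\chi_k\varepsilon\rangle/(\sigma^2\sqrt n)$.

*Pairwise normal approximation.* Let $\chi=\chi_k$ and $v_0=1$, or let $\chi=\chi_k-\chi_{k'}$ with $k\neq k'$ and $v_0=2$. Put $\zeta_t=\varepsilon_t(\chi\varepsilon)_t/(\sigma^2\sqrt n)$ and $W_t=\sum_{i\le t}\zeta_i^2$. We claim that, with $\epsilon=C\delta^{1/4}$,
$$E\max_t\zeta_t^2\le\epsilon^2,\qquad E|W_n-v_0|\le\epsilon. \tag{A.10}$$

For $w\in\mathcal W$, the sequence $w^{t_0-t}X_t(w)$, $t\ge t_0$, is a martingale. Doob's inequality on blocks of length $\lceil1/\delta\rceil$ gives $E\max_t|X_t(w)|^4\le Cn\delta$. Together with $E\max_t\varepsilon_t^4\le Cn$, this proves the first bound.

For the second, (A.1) and $[\chi]=n^{o(1)}$ give $E\big||\chi\varepsilon|^2/(n\sigma^2)-v_0\big|\le C\sqrt\delta$. It remains to bound $\sum_t(\varepsilon_t^2-\sigma^2)X_t(w)X_t(w')$ for $w,w'\in\mathcal W$. On a block of length $b=\lceil\delta^{-1/2}\rceil$ starting at $t_0$,
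$$\|X_t(w)-w^{t-t_0}X_{t_0}(w)\|_4\le C(b\delta)^{1/2}.$$
By (1.3), the block sum of $(\varepsilon_t^2-\sigma^2)(ww')^{t-t_0}$ has $L^2$ norm at most $C\sqrt b$. By Hölder's inequality, the whole sum has $L^1$ norm at most $Cn\{(b\delta)^{1/2}+b^{-1/2}\}$. This proves (A.10).

We next use the product of McLeish (1974). For real $\theta$, put $\Pi=\prod_t(1+i\theta\zeta_t1_{\{W_{t-1}\le3\}})$. Then
$$E\Pi=1,\qquad|\Pi|\le e^{3\theta^2/2}(1+|\theta|\max_t|\zeta_t|).$$
Outside an event of probability at most $2\sqrt\epsilon$, both $\max|\zeta_t|$ and $|W_n-v_0|$ are at most $\sqrt\epsilon$. There, the expansion $\log(1+ix)=ix+x^2/2+O(|x|^3)$ gives
$$\Pi e^{-\theta^2v_0/2}=e^{i\theta\sum\zeta_t}\exp[O\{(\theta^2+|\theta|^3)\sqrt\epsilon\}].$$
Bounding the contribution of the exceptional event by (A.10), we obtain
$$|Ee^{i\theta\sum\zeta_t}-e^{-\theta^2v_0/2}|\le\min(2,Ce^{2\theta^2}\sqrt\epsilon)\le Ce^{\theta^2/32}\delta^c.$$
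Expanding the square now yields
$$E\Big|L^{-1}\sum_ke^{i\theta T_k}-e^{-\theta^2/2}\Big|^2\le4/L+Ce^{\theta^2/32}\delta^c. \tag{A.11}$$

*Many scores are large.* Let $a=\{(\log L)/8\}^{1/2}$ and $F(x)=\exp\{-4(x-2a)^2\}$. This function is the average of $e^{i\theta(x-2a)}$ over $\theta\sim N(0,8)$, and its standard normal expectation is $L^{-2/9}/3$. Since $\delta^c=o(1/L)$, (A.11) gives
$$L^{-1}\sum_kF(T_k)=L^{-2/9}/3+O_p(L^{-1/2}).$$
We have $F\le1$ everywhere and $F(x)\le L^{-1/2}$ for $x\le a$. The number of indices with $T_k>a$ therefore tends to infinity in probability.

*Choice of the new factor.* For any pole $b$ of $R$, (5.2) gives
$$|1-\rho^2w\bar w'|\le|1-\rho^2w\bar b|+|1-\rho^2w'\bar b|\le\frac{2|1-\rho^2w\bar b|\,|1-\rho^2w'\bar b|}{s(b)}.$$
Thus $\kappa(w,b)\kappa(w',b)\le2\kappa(w,w')$. Each pole consequently has $\kappa(w,b)>C\delta^{1/4}$ for at most one $w\in\mathcal W$.

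Suppose that more than $r$ scores exceed $a$; this event does not depend on $R$. For every $R$, we can then choose $k$ with $T_k>a$ and $\kappa(\chi_k,R-1)\le C\delta^{1/4}$.

Put $h=-a\chi_k/\sqrt n$. On the closed disc, $|h|\le n^{-1/2+o(1)}$, so $R^{(j)}=1+h$ has no zeros there and belongs to $\mathcal G_j$. Lemma 5.4 and (5.5) give
$$\Delta(RR^{(j)})-\Delta(R)=Q(h)+o(1)=\sigma^2(a^2-2aT_k)+o(1)\le-\sigma^2a^2+o(1).$$
Since $a^2\sim\lambda/32$ for $j=1$ and $a^2\sim\ell^{1/4}/8$ for $j=2$, the lemma follows. ∎
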